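\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{definition}{Definition}[subsection]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\mc}{\mathit{MC}}
\newcommand{\tot}{\varphi_i^{\mathrm{tot}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Replication Robustness Condition
for Submodular Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data and other digital resources can be copied for free, so their owner can
enter a cooperative game under many identities and collect a payoff for each.
Han, Wooldridge, Rogers, Ohrimenko and Tschiatschek determined which
semivalues make this unprofitable in submodular games: exactly those for which
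replication never raises a prefix sum of the importance weights. In this paper,
we prove their theorem from a single identity. Order the honest players at
random and cut the replicating player's marginal contributions at a threshold.
The total payoff then becomes an integral of prefix sums, which gives
sufficiency. Each prefix sum is itself the total payoff in an explicit game,
which gives necessity. The proof holds for arbitrary real weights and uses no
inequality between average marginal contributions, no recursion and no minimal
counterexample. We also give short proofs of the accompanying results on the
Shapley, Banzhaf, Leave-one-out and Robust Shapley values.
\end{abstract}

\section*{Impact Statement}
The operator of a data market needs to know whether its payment rule rewards
sellers for submitting copies. The proof given here makes the known test easy
to verify and to interpret. Each inequality of the test compares a seller's
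income before and after copying in one simple market, so a failed inequality
points directly to a profitable attack.

\section{Introduction}

Many machine learning (ML) systems pool resources whose returns diminish: a
dataset or a sensor adds less when more is already available. Such systems are
modelled as submodular cooperative games, and their participants are often paid
according to the Shapley value~\cite{shapley} or another
semivalue~\cite{dnw}. When resources are digital and participants anonymous, a
player can copy its resource and be paid once per copy~\cite{agarwal}. This
raises the question: \emph{which payoff allocations make replication
unprofitable?}

Han et al.~\cite{han} answered it with their \emph{replication robustness
condition}, a necessary and sufficient condition on the prefix sums of the
weights given to the coalition sizes. Their proof first averages the marginal
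contributions over the coalitions of each size. It then shows by double
counting that the averages decrease, obtains sufficiency by a recursion over
the sizes, and argues necessity from the first size at which the condition
fails.

In this paper, we show that the averages need not be studied at all. Suppose
for a moment that the replicating player's marginal contributions are all $0$
or $1$. Along a growing chain of coalitions they equal $1$ up to some point and
$0$ afterwards, so the weight that the player collects along the chain
\emph{is} a prefix sum. Thresholding reduces general contributions to this
case, and choosing the chain at random recovers the payoff.

The paper is organised as follows. Section~\ref{sec:background} fixes notation.
Section~\ref{sec:model} describes the model and the games that witness
necessity. Section~\ref{sec:condition} contains the proof of the condition, and
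Sections~\ref{sec:common} and~\ref{sec:other} treat particular solution
concepts. Section~\ref{sec:related} compares the argument with earlier work.

\section{Background}\label{sec:background}

\textbf{Cooperative Games.}
A game $(N,v)$ consists of a set $N$ of $n\ge1$ players and a function
$v\colon 2^N\to\mathbb{R}$. For $\C\subseteq N\setminus\{j\}$, we write
$\mc_j(\C)=v(\C\cup\{j\})-v(\C)$ for the \emph{marginal contribution} of $j$.
Only these differences matter below, so we normalise $v(\emptyset)=0$.

\textbf{Solution Concepts.}
We consider all payoff allocations
\begin{equation}\label{eq:rule}
\varphi_j(N,v)=\sum_{\C\subseteq N\setminus\{j\}}w_{|\C|,|N|}\,\mc_j(\C),
\end{equation}
where the $w_{c,m}$, $0\le c<m$, are arbitrary real numbers. In~\cite{han} such
a rule is written $\sum_c\alpha_c z_j(c)$, where
$\alpha_c=\binom{n-1}{c}w_{c,n}$ and $z_j(c)$ is the mean of $\mc_j$ over the
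coalitions of size $c$. It is a \emph{semivalue} when the $\alpha_c$ form a
probability distribution. Three examples are standard.
\begin{itemize}
\item The \emph{Shapley value} has weights $s_{c,m}=c!\,(m-1-c)!/m!$.
Equivalently, the players arrive in uniformly random order, and each is paid
its expected contribution to its predecessors~\cite{shapley}.
\item The \emph{Banzhaf value} has $w_{c,m}=2^{1-m}$.
\item \emph{Leave-one-out} has $w_{m-1,m}=1$ and all other weights $0$.
\end{itemize}

\section{Submodular Games and Replication}\label{sec:model}

\subsection{Submodular Games}

\begin{definition}[Submodular Game]
A game is \emph{submodular} if $\mc_j(\C)\ge\mc_j(\C')$ for every player $j$
and all $\C\subseteq\C'\subseteq N\setminus\{j\}$.
\end{definition}

\begin{example}[Capacity Game]
Each player owns one unit of a good, and a buyer wants at most $p+1$ units,
where $0\le p\le n-1$. The resulting game is
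\[
u_p(\C)=\min\{|\C|,\,p+1\}.
\]
A player contributes $1$ to coalitions of size at most $p$ and $0$ to larger
ones. Thus $u_p$ is submodular, with nonnegative marginal contributions.
\end{example}

\subsection{Replication Manipulation}

We use the model of~\cite{han}. Fix $N$ and a player $i\in N$, and call the
members of $H=N\setminus\{i\}$ \emph{honest}.

\begin{definition}[Replication Manipulation]
Replicating $k\ge0$ times replaces $i$ by the replicas $i_0,\dots,i_k$. For
$\C\subseteq H$ and a set $T$ of replicas, the induced game is
\[
v^R(\C\cup T)=
\begin{cases}
v(\C)&\text{if }T=\emptyset,\\
v(\C\cup\{i\})&\text{otherwise.}
\end{cases}
\]
In particular a second replica adds nothing, a property called
\emph{replication redundancy}. The \emph{total payoff} $\tot(k)$ is the sum of
the replicas' payoffs in $v^R$.
\end{definition}

\begin{assumption}\label{ass:main}
The game $v$ is submodular and $\mc_i\ge0$.
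\end{assumption}

We call such games \emph{admissible}. The assumption spells out the hypothesis
of~\cite{han} that the characteristic function is both submodular and
replication redundant, since together these give
$\mc_{i_0}(\C)\ge\mc_{i_0}(\C\cup\{i_1\})=0$. The proof in~\cite{han} also uses
this nonnegativity. The Appendix shows that the theorem is false without it,
and gives the criterion for that case.

\begin{definition}[Replication Robustness]
A solution concept is \emph{replication robust} on $N$ if $\tot(0)\ge\tot(k)$
for every admissible game on $N$ and every $k\ge1$.
\end{definition}

\section{Replication Robustness of General Semivalues with $k\ge1$
Replications}

\subsection{Replication Robustness Condition}\label{sec:condition}

The \emph{importance weights} after $k$ replications, and their prefix sums,
are
\[
\alpha_c^k=(k+1)\binom{n-1}{c}w_{c,n+k},
\qquad
A_p^k=\sum_{c=0}^{p}\alpha_c^k .
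\]
The following is the main theorem of Han et al.~\cite[Section~V-D]{han}.

\begin{theorem}[Replication Robustness Condition]\label{thm:main}
A solution concept of the form~\eqref{eq:rule} is replication robust on $N$ if
and only if
\begin{equation}\label{eq:condition}
A_p^0\ge A_p^k\qquad\text{for all }k\ge1\text{ and }0\le p\le n-1.
\end{equation}
\end{theorem}

\begin{proof}
Each replica contributes $\mc_i(\C)$ to a coalition $\C\subseteq H$ and nothing
to any other coalition, so
\begin{equation}\label{eq:total}
\tot(k)=(k+1)\sum_{\C\subseteq H}w_{|\C|,n+k}\,\mc_i(\C).
\end{equation}

\textbf{Sufficiency.}
Order $H$ uniformly at random, and let $\C_c$ consist of the first $c$ players.
Then $\C_c$ is uniform over the $\binom{n-1}{c}$ subsets of $H$ of size $c$,
and $0\le\mc_i(\C_c)\le\mc_i(\emptyset)$. Hence~\eqref{eq:total} reads
\begin{equation}\label{eq:identity}
\begin{split}
\tot(k)&=\E\sum_{c=0}^{n-1}\alpha_c^k\,\mc_i(\C_c)\\
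&=\E\int_0^{\mc_i(\emptyset)}
\Bigl(\,\sum_{c\,:\,\mc_i(\C_c)\ge t}\alpha_c^k\Bigr)\,dt .
\end{split}
\end{equation}
The sets $\C_c$ grow with $c$, so by submodularity the inner sum runs over an
initial segment $\{0,\dots,p\}$, which does not depend on $k$. The integrand is
therefore $A_p^k$, and by~\eqref{eq:condition} it is largest at $k=0$.

\textbf{Necessity.}
In the capacity game $u_p$, Equation~\eqref{eq:total} gives $\tot(k)=A_p^k$.
Robustness in this game is the inequality $A_p^0\ge A_p^k$.
\end{proof}

Intuitively, every admissible game pays the replicating player as a fixed
mixture of capacity games would. To be precise, let $\lambda_p$ be the expected
length of the set of $t$ in~\eqref{eq:identity} for which the segment ends at
$p$. These numbers depend only on the game and on $i$, and
\begin{equation}\label{eq:mixture}
\tot(k)=\sum_{p=0}^{n-1}\lambda_pA_p^k,\quad
\lambda_p\ge0,\quad\sum_{p=0}^{n-1}\lambda_p=v(\{i\}).
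\end{equation}
This yields the two monotonicity corollaries of~\cite{han}, and their
converses.

\begin{corollary}[Monotonic Total Payoff]
The total payoff is nonincreasing (nondecreasing) in $k$ for every admissible
game on $N$ if and only if each $A_p^k$ is nonincreasing (nondecreasing)
in~$k$.
\end{corollary}

\begin{proof}
Use~\eqref{eq:mixture} for one direction and the games $u_p$ for the other.
\end{proof}

\subsection{Robustness of Common Solution Concepts}\label{sec:common}

Because the prefix sums are payoffs, they can be read off without summing the
weights. We use this to recover the results of~\cite[Section~V-E]{han}.

\begin{theorem}\label{thm:common}
In every admissible game, the total Shapley payoff is nondecreasing and concave
in $k$, with limit $v(\{i\})$. For $n\ge2$, the Shapley value is not replication
robust. The Banzhaf value and Leave-one-out are replication robust, and their
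total payoffs are nonincreasing in $k$, with limit $0$.
\end{theorem}

\begin{proof}
\textbf{For the Shapley Value.}
Let the $n+k$ players of the game induced by $u_p$ arrive in random order. The
replicas together contribute $1$, unless the first $p+1$ arrivals are all
honest, in which case they contribute $0$. Thus
\[
A_p^k=1-\prod_{j=0}^{p}\frac{n-1-j}{n+k-j}.
\]
As a function of $k$, each factor is nonnegative, nonincreasing and convex, with
limit $0$. The product inherits these properties. So $A_p^k$ is nondecreasing
and concave with limit $1$, and~\eqref{eq:mixture} gives the first claim. For
$n\ge2$ we have $A_0^1=2/(n+1)>1/n=A_0^0$, so robustness fails.

\textbf{For the Banzhaf Value and Leave-one-out.}
Both rules satisfy
\begin{equation}\label{eq:halving}
0\le 2w_{c,m+1}\le w_{c,m}\qquad(0\le c<m).
\end{equation}
By~\eqref{eq:total}, this implies
$0\le\tot(k+1)\le\frac{k+2}{2(k+1)}\tot(k)$. Hence the total payoff is
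nonincreasing, and
\begin{equation}\label{eq:decay}
0\le\tot(k)\le\frac{k+1}{2^k}\,\tot(0),
\end{equation}
where the right side tends to $0$.
\end{proof}

The case $k=1$ includes the fact that one replication never lowers the total
Shapley payoff, first proved in~\cite[Section~IV-A]{han} through Hall's
marriage theorem. For the Banzhaf value the upper bounds in~\eqref{eq:halving}
and~\eqref{eq:decay} are equalities, so one replication leaves its total payoff
unchanged.

\subsection{Other Replication Robust Payoff Allocations}\label{sec:other}

Han et al.\ also introduced the \emph{Robust Shapley value}, whose weights can
be written $w_{c,m}=s_{\max\{c,\lfloor(m-1)/2\rfloor\},\,m}$. They verified the
halving property~\eqref{eq:halving} by a calculation in three cases. Writing
the weights as minima removes the cases.

\begin{corollary}
The Robust Shapley value is replication robust. In an admissible game,
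replicating $k$ times loses at least $\bigl(1-\frac{k+1}{2^k}\bigr)\tot(0)$.
\end{corollary}

\begin{proof}
The Shapley weight $s_{d,m}=1/\bigl(m\binom{m-1}{d}\bigr)$ decreases in $d$ up
to $\lfloor(m-1)/2\rfloor$ and is nondecreasing afterwards, so
$w_{c,m}=\min_{c\le d<m}s_{d,m}$. For every $d$ with $c\le d<m$,
\[
2w_{c,m+1}\le s_{d,m+1}+s_{d+1,m+1}=s_{d,m}.
\]
Minimising over $d$ gives~\eqref{eq:halving}, and hence~\eqref{eq:decay}.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Han et al.~\cite{han}. The model,
Equation~\eqref{eq:total}, the halving argument and the robustness results
reproved above are theirs, and theirs is the only earlier proof of
Theorem~\ref{thm:main} that we know. After~\eqref{eq:total}, that proof has
three steps. (1) It shows $z_i(c)\ge z_i(c+1)$ by counting the inclusions
between coalitions of adjacent sizes. (2) It passes from prefix sums to payoffs
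by a recursion that amounts to summation by parts. (3) For necessity, it takes
the first violated prefix inequality and builds a sequence $z_i$ from two
auxiliary parameters. The identity~\eqref{eq:identity} replaces both (1) and
(2): submodularity is applied only to nested sets, where it holds by
definition, and the hypothesis is applied directly to the integrand. Step (3)
becomes an evaluation. Han et al.\ remark in passing that a step sequence would
serve there. The capacity game realises that sequence by an actual
characteristic function, and it works for any violated index.

The tools we use are classical. Averaging over a random chain underlies the
arrival-order description of the Shapley value~\cite{shapley} and Lubell's proof
of Sperner's theorem~\cite{lubell}. Integration over thresholds is familiar
from the Lov\'asz extension~\cite{lovasz} and from the theory of stochastic
dominance~\cite{shaked}, of which~\eqref{eq:condition} is an unnormalised form.
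The games $u_p$ are the rank functions of uniform matroids. Our contribution is
the proof that results from combining them.

Among related manipulations, Lehrer~\cite{lehrer} characterised the Banzhaf
value through the merging of two players. Agarwal et al.~\cite{agarwal} and
Falconer et al.~\cite{falconer} designed replication robust payments for data
and analytics markets. Lee et al.~\cite{lee} studied the splitting of a dataset
among shell companies, and Burnat and Davidson~\cite{burnat} counter false
identities by computing semivalues over clusters of submissions.

\section{Conclusions}

We proved the replication robustness condition for every number of players,
every number of replications and arbitrary real weights. The total payoff of a
replicating player is a nonnegative combination of prefix sums, with
coefficients that replication does not affect, and each prefix sum is the total
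payoff in a capacity game. These two facts give the two directions of the
theorem. They also reduce the behaviour of the Shapley value under replication
to the probability that the first few arrivals are honest.

\appendix[The Role of Assumption~\ref{ass:main}]

The two remarks below concern the scope of Theorem~\ref{thm:main}. Its proof
does not use them.

\textbf{Admissible games are exactly those that stay submodular under
replication.}
If $v^R$ is submodular for some $k\ge1$, then so is its restriction $v$, and
$\mc_i\ge0$ as noted after Assumption~\ref{ass:main}. Conversely, let $v$ be
admissible. An honest player's contribution to a coalition in $v^R$ equals its
contribution in $v$ once any replicas in the coalition are merged into $i$, and
merging preserves inclusion. A replica contributes $\mc_i(\C)\ge0$ to an honest
coalition $\C$, and $0$ once another replica is present. Both kinds of
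contribution are nonincreasing in the coalition, so $v^R$ is submodular.

\textbf{Negative marginal contributions.}
The Banzhaf value satisfies~\eqref{eq:condition}, yet in the submodular game
$v(\C)=-|\C|$ it gives $\tot(0)=-1<-3/4=\tot(2)$. So nonnegativity cannot be
dropped from Theorem~\ref{thm:main}. Over \emph{all} submodular games on $N$,
robustness is equivalent to~\eqref{eq:condition} together with
$A_{n-1}^k=A_{n-1}^0$ for every $k$. The games $u_p$ and $-|\C|$ show that this
is necessary. For sufficiency, add $a|\C|$ to $v(\C)$, with $a$ large enough to
make the game admissible. By~\eqref{eq:total}, this adds $aA_{n-1}^k$ to
$\tot(k)$, which is the same amount for every $k$. Now apply
Theorem~\ref{thm:main}.

\end{document}
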